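# THE NUMBER OF LOÈVE-KARHUNEN COEFFICIENTS IN AN OPTIMAL CLUSTERING OF CONTINUOUS SIGNALS: THE ROLE OF TAILS AND DEPENDENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An ensemble of signals, not necessarily Gaussian, is divided into $n$ classes so as to minimize the mean square distance to the class centers. We ask which Loève-Karhunen (L-K) coefficients appear in these centers. Each standardized coefficient is assumed to have a uniformly bounded conditional density given the others, and tails of order at most $\exp(-cu^p)$. It is shown that a sufficiently weak coefficient is exactly absent from every optimal center if its conditional mean given the others is zero.

For eigenvalues of order $j^{-b}$, $b>1$, the number of coefficients present is found up to constant factors. For independent coefficients it is $\log n$ when $p\ge2$, and $(\log n)^{1+(2/p-1)/b}$ when $p<2$ is the exact tail exponent. For coefficients that only have conditional mean zero it is at most $(\log n)^{1+2/(pb)}$, and an example attains this order. For coefficients that are merely uncorrelated it can be infinite, even with two classes.

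## SECTION I

## INTRODUCTION

Watanabe (ref 13) proposed that continuous signals be classified by means of a few L-K coefficients. He supported the proposal with two extremal properties of the expansion, one concerning entropy and the other the truncation error. Both describe how well the signals are represented. Neither says whether the classes found from the retained coefficients are those that would have been found from the whole signals.

We take up this question for clustering by least squares. One might expect each discarded coefficient to displace the optimal classes slightly, so that truncation is always an approximation. We shall give conditions under which the displacement is exactly zero. We also determine how many coefficients must be kept when the eigenvalues obey a power law.

The answer bears on a remark in ref 13, that uncorrelated variables may serve as substitutes for independent ones. Suppose that the eigenvalues have order $j^{-b}$, and that the standardized coefficients have bounded conditional densities and tails of order at most $\exp(-cu^p)$. The largest possible order of the number of coefficients that appear in $n$ optimal centers is then as follows, where $x_+=\max(x,0)$.

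| Relation among the coefficients | Number of coefficients |
|---|---|
| Independent | $(\log n)^{1+(2/p-1)_+/b}$ |
| Each has mean zero given the others | $(\log n)^{1+2/(pb)}$ |
| Only uncorrelated | infinite |

The autocorrelation function alone therefore does not decide how far an ensemble can be compressed for clustering. For independent coefficients, the Gaussian tail $p=2$ is the point at which the order changes. The upper bounds come from theorem 1, which holds for every spectrum and every $n$.

The closest earlier work concerns Gaussian and elliptical ensembles. Tarpey, Li and Flury (ref 12) proved that the optimal centers of an elliptical distribution span a leading eigenspace. Luschgy and Pagès (ref 5) proved this for Gaussian processes. In ref 6 they noted the bound $n-1$ for the dimension of this space. For regularly varying eigenvalues they proved a lower bound of order $\log n$ and conjectured the asymptotic value $(2/b)\log n$ (see ref 7). Our upper bound gives the conjectured order as a special case; we do not address the constant. Without elliptical symmetry we know of no earlier general result placing the centers in the span of finitely many eigenfunctions.

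Approximate results are available for arbitrary data. Cohen, Elder, Musco, Musco and Persu (ref 1) showed that $\lceil n/\varepsilon\rceil$ leading coefficients suffice to attain the optimal error within a factor $1+\varepsilon$.

Several ideas used below have earlier sources. Pollard (ref 9) expressed the second variation of the clustering error through the probability at the class boundaries. Levrard (ref 4) imposed smallness of this probability as a hypothesis; here a bound of this kind is deduced from optimality. Rose, Gurewitz and Fox (ref 10) found, for clustering at positive temperature, that a class splits along a direction only when its variance passes a threshold. Comparison by inserting and removing centers is standard (see ref 3). We also use an exchangeable pair in the sense of Stein (ref 11), and a version of Pierce's bound for scalar quantization (ref 8).

## SECTION II

## OPTIMIZATION OF CLUSTERING

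Let $X$ be a real square-integrable random signal, with $EX=0$ and $E\|X\|^2=1$. Its L-K expansion is

$$X=\sum_{j\ge1}X_j\phi_j,\qquad X_j=\sqrt{\lambda_j}\,\xi_j,\qquad E\xi_j\xi_r=\delta_{jr},\tag{1}$$

where $\lambda_1\ge\lambda_2\ge\dots>0$ and $\sum\lambda_j=1$. We work in the closed span of the $\phi_j$. Fix $K\ge1$ and $0<p\le\infty$. The two standing conditions are the following.

**(D)** For every $j$, the conditional distribution of $\xi_j$ given all the other coefficients has a density bounded by $K$.

**(T)** For every $j$ and $u\ge0$, $P(|\xi_j|>u)\le K\exp(-u^p/K)$. For $p=\infty$ this means $|\xi_j|\le K$, and we put $1/p=0$.

Let $\mu_j$ be the conditional mean of $X_j$ given all the other coefficients. We call $X_j$ *conditionally centered* if $\mu_j=0$. This holds, for example, if reversing the sign of $X_j$ leaves the ensemble unchanged.

For $n\ge2$, centers $a_1,\dots,a_n$ are called *optimal* if they minimize

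$$E\min_i\|X-a_i\|^2.\tag{2}$$

Optimal centers exist for every square-integrable random element of a separable Hilbert space (ref 2). We fix any optimal set. Each signal is assigned to its nearest center, with ties going to the least index. The resulting classes are $V_i$, with weights $w_i=P(V_i)$. We write $E[f;V]$ for $E[f1_V]$.

Put

$$Z_a=\langle a,X\rangle-\tfrac12\|a\|^2,\qquad Z_i=Z_{a_i},\qquad Y_i=Z_i-\max_{l\ne i}Z_l.\tag{3}$$

Minimizing eq 2 is the same as maximizing $E\max_iZ_i$. The *margin* $Y_i$ is nonnegative on $V_i$ and nonpositive elsewhere. Since replacing $a_i$ by another point $a$ cannot improve the clustering,

$$E(Y_i+Z_a-Z_i)_+\le E(Y_i)_+ .\tag{4}$$

In particular $E[Z_a-Z_i;V_i]\le0$ for every $a$. This gives the centroid relation

$$w_ia_i=E[X;V_i].\tag{5}$$

Let $\tau=\sup_aE(Z_a-\max_lZ_l)_+$ be the gain obtainable from one additional center. By eq 4 and eq 5, for $l\ne i$,

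$$\tau\le E(Y_i)_+\le E[Z_i-Z_l;V_i]=\tfrac12w_i\|a_i-a_l\|^2.\tag{6}$$

Choose $a_l$ of least norm and sum over $i\ne l$. As $\sum w_i\|a_i\|^2\le1$, we obtain

$$\tau\le\frac2{n-1}\le\frac4n.\tag{7}$$

Neither (D) nor (T) has been used so far.

Write $a_{ij}=\langle a_i,\phi_j\rangle$. The part of the variance of $X_j$ that lies between the classes is

$$B_j=\sum_iw_ia_{ij}^2.\tag{8}$$

Let $N$ be the supremum of the indices $j$ with $B_j>0$, and let $d$ be the dimension of the span of the centers. When all weights are positive, as they are under (D), the centers and the assignment of every signal involve only the first $N$ coefficients, and $d\le N$. Our upper bounds concern $N$. Our lower bounds, apart from theorem 4, concern $d$ and thus apply to every choice of orthogonal functions.

## SECTION III

## SUFFICIENCY PROPERTY OF THE LEADING COEFFICIENTS

In this section and the appendices, $C$ and $c$, with or without subscripts, are positive constants depending only on $K$ and $p$. Put

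$$L=\log(en/\lambda_1).\tag{9}$$

If $S=-\sum\lambda_j\log\lambda_j$ is the entropy considered in ref 13, then $1\le L\le1+\log n+S$.

**Theorem 1.** Assume (D) and (T). There are constants $C$ and $c$ such that, with $m=\lceil CL\rceil$, the following statements hold for every $n\ge2$, every optimal set of centers, and every $j$.

(a) If $\lambda_jL^{2/p}\le c\lambda_m$, then $B_j\le4E\mu_j^2$. In particular, $B_j=0$ if $X_j$ is also conditionally centered.

(b) If $X_j$ is independent of the family of other coefficients and $\lambda_jL^{(2/p-1)_+}\le c\lambda_m$, then $B_j=0$.

Centering or independence is required only of the coefficient to be discarded. The leading coefficients may carry any class structure compatible with (D) and (T).

If the theorem gives $B_j=0$ for all $j>N_0$, the full ensemble and its truncation to $N_0$ coefficients have the same optimal sets of centers. Indeed, for centers in the span of $\phi_1,\dots,\phi_{N_0}$, the two errors differ by the constant $\sum_{j>N_0}\lambda_j$.

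Two lemmas are needed. Both assume (D) and (T), and their proofs are in the appendices.

**Lemma 1.** There is $C_1\ge1$ such that $w_i\ge e^{-C_1L}$ for every $i$. Moreover, for every $i\ne l$ there is an index $r=r(i,l)$ with

$$\sigma_{il}:=\sqrt{\lambda_r}\,|a_{ir}-a_{lr}|\ge e^{-C_1L}.$$

The coefficient of $\xi_r$ in $Z_i-Z_l$ has magnitude $\sigma_{il}$. Condition (D) therefore gives

$$P\bigl(|Z_i-Z_l|\le\delta\ \big|\ \text{all coefficients except }\xi_{r(i,l)}\bigr)\le2K\delta/\sigma_{il}.\tag{10}$$

In particular, ties have probability zero, and $V_i=\{Y_i>0\}$ almost surely.

The second lemma says that only a small part of an optimal class lies near its boundary.

**Lemma 2.** There are constants $C_2,C_3$ with the following property. Put $m=\lceil C_2L\rceil$ and $s=\sqrt{\lambda_m}/(2e^2K)$. Then, for all $i$ and $\delta>0$,

$$P(|Y_i|\le\delta)\le C_3w_i\frac{\delta}{s^2}\exp\Bigl(16\min\Bigl\{\frac\delta{s^2},\,C_1L\Bigr\}\Bigr),\tag{11}$$

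$$P(0<Y_i\le\delta)\le C_3w_i\frac\delta{s^2}.\tag{12}$$

We use this $m$ in the theorem. Fix $j$ and abbreviate $\alpha_i=a_{ij}$, $B=B_j$ and $\varepsilon=\lambda_j/s^2$.

**Proof of theorem 1(a).** Obtain $X'$ from $X$ by drawing the $j$th coefficient afresh from its conditional distribution given the others. The pair $(X,X')$ is exchangeable. Let $I$ and $I'$ be the indices of their classes, and put

$$\Delta=(X_j-X_j')(\alpha_I-\alpha_{I'})=(Z_I-Z_{I'})(X)+(Z_{I'}-Z_I)(X').\tag{13}$$

Both terms on the right are nonnegative. By eq 5 and conditional independence,

$$B=E[X_j\alpha_I]=E[\mu_j\alpha_I]+\tfrac12E\Delta\le(B\,E\mu_j^2)^{1/2}+\tfrac12E\Delta.\tag{14}$$

It is enough to show that $\frac12E\Delta\le B/2$. Let $u=C_4L^{1/p}$, with $C_4\ge K$ to be chosen. We divide the expectation according to whether $\max(|\xi_j|,|\xi_j'|)$ exceeds $u$.

Consider first the event that it does. By exchangeability, its contribution to $\frac12E\Delta$ is at most $E[\Delta;\ |\xi_j|>u,\ |X_j'|\le|X_j|]$. Put $\delta_{il}=2|X_j|\,|\alpha_i-\alpha_l|$. By eq 13, this expectation is at most

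$$\sum_{i\ne l}E\bigl[\delta_{il};\ |Z_i-Z_l|\le\delta_{il},\ |\xi_j|>u\bigr].\tag{15}$$

Each term of eq 15 is bounded by

$$8K\sigma_{il}^{-1}\lambda_j(\alpha_i-\alpha_l)^2\,E[\xi_j^2;\ |\xi_j|>u].$$

When $r(i,l)\ne j$, this follows from eq 10. When $r(i,l)=j$, omit the restriction on $Z_i-Z_l$, and use $\sigma_{il}=\sqrt{\lambda_j}|\alpha_i-\alpha_l|$ and $u\ge1$.

Lemma 1 gives $(\alpha_i-\alpha_l)^2\le2e^{C_1L}B$. Hence eq 15 is at most

$$16Kn^2e^{2C_1L}\,E[\xi_j^2;\ |\xi_j|>u]\;B.$$

Since $n\le e^L$, condition (T) makes this at most $B/4$ when $C_4$ is large enough.

On the remaining event, $|\xi_j|$ and $|\xi_j'|$ are both at most $u$. By exchangeability we may drop the factor $\frac12$ and require $|\alpha_I|\ge|\alpha_{I'}|$. If $I=i\ne I'$, eq 13 then gives

$$0<Y_i\le\Delta\le\delta_i:=4u\sqrt{\lambda_j}\,|\alpha_i|.$$

By eq 12, this event contributes at most

$$\sum_i\delta_iP(0<Y_i\le\delta_i)\le16C_3u^2\varepsilon B.$$

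This is at most $B/4$ if the constant $c$ of the theorem is small enough. Part (a) follows from eq 14.

**Proof of theorem 1(b).** If $p>2$, condition (T) also holds with exponent 2 and a larger constant. We may therefore assume $p\le2$.

Choose $i$ with $|\alpha_i|$ largest. After reversing $\phi_j$ if necessary, suppose that $\alpha=\alpha_i>0$. We shall obtain a contradiction.

With the other coefficients fixed, $Y_i$ is a continuous function of $X_j$ whose slopes $\alpha-\alpha_l$ lie in $[0,2\alpha]$. There is thus a threshold $T\in[-\infty,\infty]$, depending only on the other coefficients, such that $\{Y_i>0\}=\{X_j>T\}$. When $T$ is finite, $|Y_i|\le2\alpha|X_j-T|$.

By independence, $E[X_j;T<0]=0$. Subtracting this from eq 5 gives

$$w_i\alpha=E[X_j;\ 0\le T<X_j]+E[|X_j|;\ X_j\le T<0].\tag{16}$$

There is $u_0$, depending only on $K$ and $p$, such that $P(0\le\xi_j\le u_0)\ge1/u_0$. Indeed,

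$$P(\xi_j>0)\ge\tfrac14(E|\xi_j|)^2\ge\frac1{4E\xi_j^4},$$

while $P(\xi_j>u_0)\le u_0^{-2}$.

For $t\ge0$ put $\delta(t)=2\alpha(t+u_0\sqrt{\lambda_j})$. Intersecting each event on the left below with the independent event $0\le\xi_j\le u_0$, we obtain

$$\begin{aligned}P(0\le T\le t)&\le u_0P(|Y_i|\le\delta(t)),\\ P(-t\le T<0)&\le u_0P(0<Y_i\le\delta(t)).\end{aligned}\tag{17}$$

Now condition on $X_j$ in eq 16. By eq 17 and eq 12, the second term is at most $Cw_i\alpha\varepsilon$.

In the first term, the values $X_j<\alpha/2$ contribute at most $w_i\alpha/2$. For $X_j\ge\alpha/2$ we have $\delta(X_j)/s^2\le C\varepsilon(1+\xi_j^2)$. Using $\min(x,y)\le x^{p/2}y^{1-p/2}$, we find that the exponent in eq 11 is at most

$$C(\varepsilon L^{2/p-1})^{p/2}(1+|\xi_j|^p)\le\frac{1+|\xi_j|^p}{2K},$$

provided that $c$ is small. These values therefore contribute at most

$$Cw_i\alpha\varepsilon\,E\Bigl[|\xi_j|(|\xi_j|+u_0)e^{|\xi_j|^p/(2K)}\Bigr].$$

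The last expectation is bounded by (T). Eq 16 now gives $w_i\alpha\le(\frac12+C\varepsilon)w_i\alpha$, which is impossible for small $c$. The theorem is proved.

## SECTION IV

## NUMBER OF COEFFICIENTS FOR A POWER-LAW SPECTRUM

From here to the end of section VI, constants may depend on the ensemble, but not on $n$ or on the choice of optimal centers. The notation $f\asymp g$ means that $f/g$ lies between two positive constants.

**Theorem 2.** Assume (D), (T) and $\lambda_j\asymp j^{-b}$ with $b>1$. For all large $n$, every optimal set of centers satisfies $d\ge c\log n$. In addition:

(a) If all but finitely many coefficients are conditionally centered, then
$$N\le C(\log n)^{1+2/(pb)}.$$

(b) If the coefficients are independent, then
$$N\le C(\log n)^{1+(2/p-1)_+/b}.$$
In particular, $d\asymp N\asymp\log n$ when $p\ge2$.

(c) If the coefficients are independent, $p<2$, and $P(|\xi_j|>u)\ge K^{-1}e^{-Ku^p}$ for all $j$ and $u\ge0$, then
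$$d\asymp N\asymp(\log n)^{1+(2/p-1)/b}.$$

**Proof.** We have $m\asymp L\asymp\log n$. For any $\gamma\ge0$, the inequality $\lambda_jL^\gamma\le c\lambda_m$ holds as soon as $j\ge CL^{1+\gamma/b}$. Thus all the upper bounds follow from theorem 1.

For the lower bounds, let $F$ be the span of the centers and $\Pi$ the orthogonal projection onto it. For every event $\Omega$ of positive probability and every finite set $\mathcal A$ of signals,

$$P(\Omega)\,E\bigl[\operatorname{dist}(X,F)^2-\operatorname{dist}(X,\mathcal A)^2\ \big|\ \Omega\bigr]\le\frac{8|\mathcal A|}{n}.\tag{18}$$

Indeed, the difference inside the expectation is at most $2\sum_{a\in\mathcal A}(Z_a-\max_iZ_i)_+$, and eq 7 applies.

We next construct a grid. The $2k-1$ numbers $\pm(k/i-1)$, $1\le i\le k$, approximate any real $x$ within $(1+|x|)^2/k$; take $i=\lceil k/(1+|x|)\rceil$. They consequently approximate each $\xi_r$ with mean square error at most $C/k^2$.

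Given an integer $M$, use these numbers for $\xi_r$ with $k=\lceil(M/r)^{b/2}\rceil$ when $r\le M$, and use zero when $r>M$. The resulting product set $\mathcal A_M$ satisfies

$$|\mathcal A_M|\le3^M(M^M/M!)^{b/2}\le e^{CM},\qquad E\operatorname{dist}(X,\mathcal A_M)^2\le C_5M^{1-b}.\tag{19}$$

By the error-minimizing property of the expansion (ref 13),

$$E\operatorname{dist}(X,F)^2\ge\sum_{r>d}\lambda_r\ge cd^{1-b}.$$

Take for $\Omega$ the whole space, $\mathcal A=\mathcal A_M$, and $M=\lfloor c'\log n\rfloor$ with $c'$ small. Eq 18 gives $cd^{1-b}\le C_5M^{1-b}+8n^{-1/2}$, and hence $d\ge c\log n$. This is the comparison of errors used for Gaussian ensembles by Luschgy and Pagès.

For (c), we choose for $\Omega$ the occurrence of a single large coefficient. Put

$$J=\lceil M^{1+(2/p-1)/b}\rceil,\qquad A^2=4C_5M^{1-b}.$$

Suppose that $d\le J/4$. Since $\sum_j\|\Pi\phi_j\|^2=d$, some $j\in(J,2J]$ satisfies $\|\Pi\phi_j\|^2\le1/4$.

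Fix an integer $D$ with $D^p\ge2K^2$, and let $\Omega=\{A<|X_j|\le DA\}$. We have $A/\sqrt{\lambda_j}\asymp M^{1/p}$. The upper and lower tail bounds therefore give $P(\Omega)\ge e^{-CM}$ for large $M$.

The other coefficients have mean zero and are independent of $X_j$, so

$$E[\operatorname{dist}(X,F)^2\mid\Omega]\ge A^2(1-\|\Pi\phi_j\|^2)\ge\tfrac34A^2.$$

On the other hand, $j>M$, and the set $\mathcal A=\mathcal A_M+\{kA\phi_j:k=-D,\dots,D\}$ satisfies

$$E[\operatorname{dist}(X,\mathcal A)^2\mid\Omega]\le C_5M^{1-b}+\tfrac14A^2=\tfrac12A^2.$$

Eq 18 now yields $n\le e^{CM}$. This is false for $M=\lfloor c'\log n\rfloor$ with $c'$ small. Hence $d>J/4$, and the theorem is proved.

The additional coefficients in (c) thus serve rare signals that have one unusually large component. For independent coefficients with Gaussian or lighter tails, such signals are too rare to change the order of $N$.

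## SECTION V

## EXAMPLE OF DEPENDENCE: SIGNALS WITH BURSTS

Dependent coefficients can become large together. We show that this accounts for the whole difference between the exponents in (a) and (b) of theorem 2.

**Theorem 3.** For every $b>1$ and $0<p<\infty$, there is an ensemble satisfying (D) and (T), with conditionally centered coefficients and $\lambda_j$ proportional to $j^{-b}$, for which

$$d\asymp N\asymp(\log n)^{1+2/(pb)}$$

for every optimal set of centers and all large $n$.

**Proof.** Let $M$ range over the powers of two from $M_0$ onward, and put $J_M=M\lceil M^{2/(pb)}\rceil$. The intervals $(J_M,2J_M]$ are disjoint. Divide each into bands of $M$ consecutive indices.

Select at most one band at random, giving each band of length $M$ the probability $e^{-M}$. For large $M_0$ these probabilities have sum less than one. Put $H_j=M^{1/p}$ if $j$ belongs to a selected band of length $M$, and $H_j=1$ otherwise.

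Let the $U_j$ be uniform on $[-1,1]$, independent of one another and of the selection. Define $\xi_j=s_jH_jU_j$, where $s_j$ normalizes the variance to one. For large $M_0$, $1\le s_j\le\sqrt3$.

The coefficients are conditionally centered by symmetry. Their conditional densities are mixtures of uniform densities bounded by $1/2$, so (D) holds. The value $|\xi_j|$ can exceed $\sqrt3$ only when the band of $j$ is selected. That event has probability $e^{-M}$, and on it $|\xi_j|\le\sqrt3M^{1/p}$. Thus (T) holds, and the upper bound follows from theorem 2(a).

Suppose that $d\le J_M/2$. Some band of length $M$ then satisfies $\sum_{j\in\text{band}}\|\Pi\phi_j\|^2\le M/2$. Let $\Omega$ be the event that this band is selected. Given $\Omega$, the coefficients are independent with mean zero, and those of the band have variances of order $M^{2/p}J_M^{-b}\asymp M^{-b}$. Therefore

$$E[\operatorname{dist}(X,F)^2\mid\Omega]=\sum_jE[X_j^2\mid\Omega]\,(1-\|\Pi\phi_j\|^2)\ge c_1M^{1-b}.$$

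Fix an integer $D$. For large $M$ we have $DM\le J_M$. Form $\mathcal A$ by using the grid $\mathcal A_{DM}$ on the first $DM$ coordinates, and $D$ equally spaced values over the range of each coordinate of the band. Then

$$E[\operatorname{dist}(X,\mathcal A)^2\mid\Omega]\le C(D^{1-b}+D^{-2})M^{1-b},$$

with $C$ independent of $D$. Choose $D$ so that this is at most $\frac12c_1M^{1-b}$.

For this $D$ we have $|\mathcal A|\le e^{CM}$, while $P(\Omega)=e^{-M}$. Eq 18 gives $n\le e^{CM}$. This is false if $M$ is the largest power of two below $c'\log n$ and $c'$ is small. Hence $d>J_M/2$, as required.

## SECTION VI

## EXAMPLES OF FAILURE: THE NEED FOR EACH CONDITION

L-K coefficients are always uncorrelated. This alone does not permit exact truncation.

**Theorem 4.** For every $b>1$, there is an ensemble satisfying (D), (T) with $p=\infty$, and $\lambda_j\asymp j^{-b}$, such that $N=\infty$ for every optimal pair of centers.

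**Proof.** Under a reference probability $P_0$, let $U_1,U_2,\dots$ be independent and uniform on $[-1,1]$. Let $\ell_j$ be the Legendre polynomial of degree $j$, normalized so that $\max_{[-1,1]}|\ell_j|=1$. Define $P$ by

$$\frac{dP}{dP_0}=1+\sum_{j\ge2}2^{-j}\ell_j(U_1)U_j.\tag{20}$$

This density lies between $1/2$ and $3/2$. Under $P$, the $U_j$ remain uniform and uncorrelated, and their conditional densities are at most $3/2$. Apart from an overall normalization, put

$$X=AU_1\phi_1+\sum_{j\ge2}j^{-b/2}U_j\phi_j.$$

As $A\to\infty$, the signal $X/A$ converges uniformly to $U_1\phi_1$, whose only optimal pair of centers is $\pm\frac12\phi_1$. By eq 5 and compactness of $[-1,1]$, the optimal pairs of $X/A$ converge to this pair. We may therefore fix $A$ so large that, in every optimal clustering, the signals with $U_1>1/2$ lie in one class and those with $U_1<-1/2$ lie in the other.

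Suppose that $N$ is finite. The class $V_1$ then depends only on $U_1,\dots,U_N$. Put $q(U_1)=P_0(V_1\mid U_1)$. For $j>N$, eq 5 and eq 20 give

$$0=E[U_j;V_1]=\tfrac13\,2^{-j}E_0[\ell_j(U_1)q(U_1)].$$

Thus $q$ agrees almost everywhere with a polynomial. But it equals zero on one interval and one on another. This contradiction proves the theorem.

If either standing condition is removed, $d$ can grow as a power of $n$. In both examples below, $\lambda_j$ is proportional to $j^{-b}$. We use eq 18, which requires neither (D) nor (T).

To remove (D), give the coefficients independent random signs and fixed magnitudes. With probability $1/2$ retain all of them, and with probability $3/(\pi^2j^2)$ retain only the $j$th. The standardized coefficients are conditionally centered and bounded by $\sqrt2$. Apply eq 18 to the event that only the $j$th is retained, with $\mathcal A$ the two possible signals. It gives

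$$j^{-b-2}(1-\|\Pi\phi_j\|^2)\le C/n.$$

Hence $\|\Pi\phi_j\|^2\ge1/2$ for all $j\le cn^{1/(b+2)}$, so $d$ is at least of order $n^{1/(b+2)}$.

To remove (T), take independent coefficients with bounded densities and $P(u<|\xi_j|\le2u)\ge cu^{-q}$ for $u\ge1$, where $q>2$. If $d\le J/4$, choose $j\in(J,2J]$ with $\|\Pi\phi_j\|^2\le1/4$. Let $\Omega=\{2<|X_j|\le4\}$ and $\mathcal A=\{\pm3\phi_j\}$. Given $\Omega$, the mean square distance to $F$ is at least 3, and that to $\mathcal A$ is at most 2. Eq 18 gives $J^{-bq/2}\le C/n$. Hence $d\ge cn^{2/(bq)}$.

## APPENDIX I

## PROOF OF LEMMA 1

Let $V_k$ be a class of largest weight $w\ge1/n$. Put $U=X_1-a_{k1}$ and $v=w\sqrt{\lambda_1}/(4K)$. By (D), $P(|U|\le v)\le w/2$, so $E[|U|;V_k]\ge wv/2$. Since $E[U;V_k]=0$, it follows that $E[U_+;V_k]\ge wv/4$.

Insert the center $a_k+h\phi_1$ with $h=v/4$. Its gain is at least $E[(hU-h^2/2)_+;V_k]$. Hence

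$$\tau\ge\frac{hwv}4-\frac{h^2w}2=\frac{wv^2}{32}\ge\frac{\lambda_1}{512K^2n^3}\ge e^{-CL}.\tag{21}$$

By (T) and convexity, $E\|X\|^4\le\sum\lambda_jE\xi_j^4\le C$. Eq 5 gives $\|a_k\|^2\le n$ and

$$w_i\|a_i\|^2\le E[\|X\|^2;V_i]\le C\sqrt{w_i}.$$

For $i\ne k$, eq 6 therefore gives $\tau\le(C+n)\sqrt{w_i}$. Together with eq 21, this proves that $w_*=\min_iw_i\ge e^{-CL}$.

For the second assertion, apply Bessel's inequality to the indicator of $V_i$ and the orthonormal variables $\xi_r$. By eq 5, it gives $\sum_ra_{ir}^2/\lambda_r\le1/w_i$. Thus $y=a_i-a_l$ satisfies $\sum_ry_r^2/\lambda_r\le4/w_*$.

Put $\sigma=\max_r\sqrt{\lambda_r}|y_r|$. Since $\sum\lambda_r=1$,

$$\sum_r\lambda_ry_r^2\le\sigma\sum_r\sqrt{\lambda_r}|y_r|\le\sigma\|y\|.$$

Consequently

$$\|y\|^4\le\Bigl(\sum_r\lambda_ry_r^2\Bigr)\Bigl(\sum_r\frac{y_r^2}{\lambda_r}\Bigr)\le\frac{4\sigma\|y\|}{w_*}.$$

By eq 6, $\|y\|^2\ge2\tau$. Hence $\sigma\ge w_*(2\tau)^{3/2}/4\ge e^{-CL}$, which proves the lemma.

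## APPENDIX II

## PROOF OF LEMMA 2

Put $x=\delta/s^2$. If $x>C_1L$, the right side of eq 11 is at least one by lemma 1. We may therefore suppose that $x\le C_1L$.

Let $U\in\mathbb R^m$ consist of the first $m$ components of $X-a_i$. We treat separately the signals with $\|U\|<s\sqrt m$ and those with $\|U\|\ge s\sqrt m$.

**Signals near the center.** If $|Y_i|\le\delta$, then $|Z_i-Z_l|\le\delta$ for some $l\ne i$. For each $l$, choose a set $R$ of $m-1$ indices from $\{1,\dots,m\}$ that omits $r(i,l)$. The inequality $\|U\|<s\sqrt m$ implies $\sum_{r\in R}|U_r|<ms$.

By (D) and successive conditioning, the joint density of $(X_r)_{r\in R}$ is at most $(K/\sqrt{\lambda_m})^{m-1}$. The last event consequently has probability at most

$$\frac{(2ms)^{m-1}}{(m-1)!}\Bigl(\frac K{\sqrt{\lambda_m}}\Bigr)^{m-1}\le\Bigl(\frac{2esK}{\sqrt{\lambda_m}}\Bigr)^{m-1}=e^{1-m}.$$

It does not involve $\xi_{r(i,l)}$. Using eq 10 and summing over $l$, we obtain

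$$P(|Y_i|\le\delta,\ \|U\|<s\sqrt m)\le2Kn\delta\,e^{C_1L+1-m}\le w_ix.\tag{22}$$

The last inequality holds for large $C_2$, by lemma 1 and $s\le1$.

**Signals far from the center.** Displace $a_i$ by a vector $\zeta$ in the first $m$ coordinates. The resulting change in $Z_i$ is $\eta=\langle\zeta,U\rangle-\frac12\|\zeta\|^2$. Define

$$\Psi=(Y_i+\eta)_+-(Y_i)_+-\eta1_{\{Y_i>0\}}.$$

This equals $(-Y_i-\eta)_+$ when $Y_i>0$, and $(Y_i+\eta)_+$ otherwise. In particular it is nonnegative. By eq 4 and eq 5,

$$E\Psi\le\tfrac12w_i\|\zeta\|^2.\tag{23}$$

We average eq 23 over $\zeta=vg/\sqrt m$, where $g$ is a standard Gaussian vector in $\mathbb R^m$, independent of $X$, and

$$z=4(1+\sqrt x),\qquad v=\frac{4\delta}{sz}.$$

These choices give $vsz=4\delta$ and $v^2\le\delta\min(1,x)$. Also $(z+1)^2\le50+32x\le2m$ if $C_2$ is large.

Fix a signal with $|Y_i|\le\delta$ and $\|U\|\ge s\sqrt m$. Let $g_1$ be the component of $g$ along $U$, and $g'$ its orthogonal part. By Markov's inequality, $\|g'\|^2\le2m$ with probability at least $1/2$.

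Suppose first that $Y_i\le0$. If $z\le g_1\le z+1$ and $\|g'\|^2\le2m$, then $\|g\|^2\le4m$ and

$$\eta\ge vsz-2v^2\ge2\delta.$$

Hence $\Psi\ge\delta$. Suppose instead that $Y_i>0$. If $-z-1\le g_1\le-z$, then $\eta\le-4\delta$, and again $\Psi\ge\delta$.

In either case, the probability over $g$ that $\Psi\ge\delta$ is at least

$$\frac{e^{-(z+1)^2/2}}{2\sqrt{2\pi}}\ge ce^{-16x}.$$

Since $E\|\zeta\|^2=v^2\le\delta x$, the average of eq 23 gives

$$c\,\delta e^{-16x}\,P(|Y_i|\le\delta,\ \|U\|\ge s\sqrt m)\le\tfrac12w_i\delta x.\tag{24}$$

Eq 22 and eq 24 prove eq 11. For $x\le1$, eq 12 follows from eq 11 after $C_3$ is enlarged. For $x>1$, it follows from $P(Y_i>0)=w_i$. The lemma is proved.
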